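# Sharp Worst-Case Rates for the Hybrid ICM-EM Algorithm With Interval-Censored and Doubly Censored Data

Claude

*Autonomous unpublished manuscript*

The hybrid algorithm of Wellner and Zhan computes the nonparametric maximum likelihood estimator (NPMLE) by alternating iterative convex minorant (ICM) steps and expectation-maximization (EM) steps. We determine its worst-case rate when the $n$ observations are intervals and the ICM weights are the diagonal of the negative Hessian. From any start with finite log-likelihood, the log-likelihood is within $\delta$ of its maximum after $O(n\nu\log(n/\delta))$ iterations, where $\nu$ is the largest number of pairwise disjoint observations. For doubly censored data, $O(n\log(n/\delta))$ iterations suffice. The constants depend only on the line search parameter, and an explicit step length can replace the line search. Examples show that the factors $n\nu$ and $n$ are of optimal order. On doubly censored data the ICM algorithm alone can require a factor $n^2$, and the EM algorithm alone need not converge geometrically.

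KEY WORDS: Double censoring; EM algorithm; Interval censoring; Iteration complexity; Iterative convex minorant; Network flow.

## 1. INTRODUCTION

This article determines the worst-case speed of the hybrid algorithm that Wellner and Zhan (1997) proposed for computing the NPMLE of a distribution function from censored data. An iteration consists of an ICM step (Groeneboom and Wellner 1992), safeguarded by the line search of Jongbloed (1998), and an EM step (Turnbull 1976). Theorem 4.2 of Wellner and Zhan shows that the iterates converge when the log-likelihood is smooth and concave and has a unique maximizer. Its proof gives no rate, and their evidence that the combination is faster than its components is numerical.

Later work on the censored-data NPMLE has produced fast implementations and competing algorithms, compared mainly by simulation (Anderson-Bergman 2017; Yu 2010; Zhang and Jamshidian 2004). General optimization theory supplies rates of two kinds. The EM algorithm, started with all masses positive, has error $O(1/m)$ after $m$ steps (see Chu and Li 2026 for this result and its history). Scaled projection methods and away-step methods converge geometrically, with constants that depend on the conditioning of the particular problem (Luo and Tseng 1993; Zhao 2023). The latter theory is the closest to our subject, and it adapts easily to the hybrid algorithm (Proposition 4.1). It does not say how the rate depends on the sample size, or whether the EM step helps. We know of no earlier answer to either question.

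We answer both for interval observations and the usual diagonal ICM weights. Theorem 4.1 gives a geometric rate of the form $1-c/(n\nu)$ for every sample, and of the form $1-c/n$ for every doubly censored sample, although $\nu$ can then be as large as $n$. The constant $c$ does not depend on the data or the starting point, and no nondegeneracy of the NPMLE is assumed. Theorem 5.1 gives samples that attain both orders. It also shows that, for double censoring, the worst case of the hybrid algorithm is better by a factor of order $n$ than that of the ICM algorithm.

The proofs use two older ideas. First, the optimality conditions of the NPMLE describe a mixture of partitions of the line. This is the interval graph case of the duality studied by Csiszár, Körner, Lovász, Marton, and Simonyi (1990). We construct such a mixture away from the optimum, using the multipliers of the ICM step. Second, for double censoring we split the error into two parts, one for each kind of step, as in the theory of subspace correction (Xu 1992). Here the splitting must respect the order constraints and hold far from the optimum. Proofs are given in the Appendix.

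## 2. THE MODEL AND THE EXPECTATION-MAXIMIZATION STEP

Divide the line into ordered *cells* $1,\dots,s+1$, where $s\ge1$. A distribution is represented by a point of
$$C=\{x\in\mathbb R^s: 0\le x_1\le\cdots\le x_s\le1\},$$
with $x_0=0$, $x_{s+1}=1$, and cell masses $p_j=x_j-x_{j-1}$. Observation $i$ states that a failure time lies in one of the cells of $I_i=\{a_i+1,\dots,b_i\}$, where $0\le a_i<b_i\le s+1$. The log-likelihood is
$$\phi(x)=\sum_{i=1}^n\log P_i(x),\qquad P_i(x)=x_{b_i}-x_{a_i}.\tag{1}$$
We assume throughout that each of $1,\dots,s$ occurs among the $a_i$ and $b_i$. This can be arranged by merging adjacent cells that no observation separates. Ties are allowed. Let $\nu$ be the largest number of pairwise disjoint sets among the $I_i$.

*Example 2.1: Interval Censoring.* Current status data have $\nu\le2$. Case 2 data have $\nu\le 2+T/c$ if each subject's two inspection times lie in $[0,T]$ and are at least $c$ apart. In all cases $\nu\le n$.

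*Example 2.2: Double Censoring.* We call the sample *doubly censored* if every observation has $b_i=a_i+1$, $a_i=0$, or $b_i=s+1$. Exact, left-censored, and right-censored observations take these three forms.

A *direction* is a vector $w\in\mathbb R^s$ with the convention $w_0=w_{s+1}=0$. Write $\partial_iw=w_{b_i}-w_{a_i}$ and $d_j=\sum_{i:\,j\in I_i}1/P_i$. Then $\sum_jp_jd_j=n$ and
$$\langle\nabla\phi,w\rangle=\sum_i\frac{\partial_iw}{P_i}=\sum_j(d_j-n)(w_j-w_{j-1}).\tag{2}$$
The EM mapping $M$ replaces $p_j$ by $p_jd_j/n$. We need two of its standard properties.

**Lemma 2.1.** Let $\chi(u)=u\log u-u+1$. If $x\in C$ and $\phi(x)>-\infty$, then $P_i(M(x))\ge1/n$ for all $i$, and
$$\phi(M(x))-\phi(x)\ge n\sum_jp_j\,\chi(d_j/n).\tag{3}$$

## 3. THE ESTIMATOR AND THE ITERATIVE CONVEX MINORANT STEP

### 3.1 The Likelihood Gap

Let $\hat x$ maximize $\phi$ over $C$. Hats denote quantities evaluated at $\hat x$. We measure progress by the gap $G(x)=\phi(\hat x)-\phi(x)$, which also controls the error in the distribution function.

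**Lemma 3.1.** Every $x\in C$ satisfies $\max_k(x_k-\hat x_k)^2\le G(x)/2$. In particular, $\hat x$ is unique.

### 3.2 Step Lengths

Let $\Sigma(x)$ be the diagonal part of $-\nabla^2\phi(x)$. It defines the norm
$$\|w\|_x^2=w^T\Sigma(x)w=\sum_i\frac{w_{a_i}^2+w_{b_i}^2}{P_i(x)^2}.$$
The ICM proposal is
$$A(x)=\arg\max_{z\in C}\left\{\langle\nabla\phi(x),z-x\rangle-\tfrac12\|z-x\|_x^2\right\}.$$
Its coordinates are the slopes of a greatest convex minorant, truncated to $[0,1]$. (If $\{1\}$ and $\{s+1\}$ are among the $I_i$, as they are after the data reduction of Wellner and Zhan, then a finite log-likelihood already enforces the bounds $0$ and $1$. The truncation can then be omitted, and all our proofs still apply.)

Put
$$v=A(x)-x,\qquad \gamma=\gamma(x)=\langle\nabla\phi(x),v\rangle,\qquad t_i=\partial_iv/P_i(x).$$
Optimality of $A(x)$ gives
$$\langle\nabla\phi(x)-\Sigma(x)v,\;z-A(x)\rangle\le0\quad\text{for all }z\in C.\tag{4}$$
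Taking $z=x$, and using $(\partial_iw)^2\le2(w_{a_i}^2+w_{b_i}^2)$, we obtain
$$\|v\|_x^2\le\gamma,\qquad \sum_i\Big(\frac{\partial_iw}{P_i(x)}\Big)^2\le2\|w\|_x^2,\qquad\sum_it_i^2\le2\gamma.\tag{5}$$

For $0<\eta\le1$, call a step length $\lambda\in[0,1]$ *$\eta$-admissible* if
$$\phi(x+\lambda v)-\phi(x)\ge\eta\min(1,\gamma).\tag{6}$$
If $\gamma=0$, then $v=0$ and there is nothing to choose. For $\gamma>0$ we consider two rules.

The line search used by Wellner and Zhan fixes $0<\varepsilon<1/2$. It takes $\lambda=1$ if $\phi(x+v)-\phi(x)>(1-\varepsilon)\gamma$, and otherwise takes any $\lambda\in(0,1]$ with
$$\varepsilon\lambda\gamma\le\phi(x+\lambda v)-\phi(x)\le(1-\varepsilon)\lambda\gamma.\tag{7}$$
The second rule needs no evaluation of $\phi$:
$$\lambda=\min\Big\{1,\frac{\gamma}{\sum_it_i^2+\gamma\tau}\Big\},\qquad\tau=\max(0,-\min_it_i).\tag{8}$$
It is a variant of the damped steps used for self-concordant functions (see Tran-Dinh, Kyrillidis, and Cevher 2015).

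**Lemma 3.2.** The line search is $\eta$-admissible with $\eta=\varepsilon^2/2$. Rule (8) is $\eta$-admissible with $\eta=1/7$.

## 4. RATES FOR THE HYBRID ALGORITHM

The hybrid algorithm starts from $x^{(0)}\in C$ with $\phi(x^{(0)})>-\infty$ and iterates
$$x^{(m+1)}=M\big(x^{(m)}+\lambda_m\{A(x^{(m)})-x^{(m)}\}\big).$$
Write $G_m=G(x^{(m)})$. By Lemma 2.1, every iterate with $m\ge1$ satisfies
$$P_i(x)\ge1/n\quad\text{for all }i.\tag{9}$$

### 4.1 Progress in One Iteration

The first lemma bounds the gap by the slope of the ICM step.

**Lemma 4.1.** If $x\in C$ satisfies (9), then $G(x)\le11\,n\nu\,\gamma(x)$.

For double censoring, the factor $\nu$ disappears once the gain of the EM step is counted.

**Lemma 4.2.** Suppose that the sample is doubly censored and that $x\in C$ satisfies (9) and $\gamma(x)\le1/8$. Let $y=x+\lambda v$ with $\lambda\in[0,1]$, and let $E=\phi(M(y))-\phi(y)$. If $E\le1/8$, then
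$$G(x)\le1000\,n\,\{\gamma(x)+E\}.$$

### 4.2 Global Rates of Convergence

The two lemmas yield our main result.

**Theorem 4.1.** Apply the hybrid algorithm to the log-likelihood (1), with the diagonal weights of Section 3.2, $\eta$-admissible step lengths, and any start with finite log-likelihood. Let
$$\kappa=\begin{cases}11\nu&\text{in general,}\\ \min(11\nu,1000)&\text{for a doubly censored sample.}\end{cases}$$
Then for all $m\ge1$,
$$G_{m+1}\le G_m-\frac\eta\kappa\min\Big(1,\frac{G_m}n\Big)\tag{10}$$
and
$$2\max_k\big(x_k^{(m)}-\hat x_k\big)^2\le G_m\le n^2\exp\Big\{-\frac{\eta(m-1)}{\kappa n}\Big\}.\tag{11}$$

Thus $G_m\le\delta$ as soon as $m\ge1+(\kappa n/\eta)\log(n^2/\delta)$, for $0<\delta<1$. Once $G_m\le n$, each iteration multiplies the gap by at most $1-\eta/(\kappa n)$.

With rule (8), an iteration takes $O(n)$ arithmetic operations, using cumulative sums (Yu 2010) and pooling of adjacent violators. The total for a sorted doubly censored sample is therefore $O(n^2\log(n/\delta))$, with no line search.

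Some censoring models, such as multiplicative censoring, do not have the form (1). For them the error bound method of Luo and Tseng (1993) gives the following weaker conclusion.

**Proposition 4.1.** In (1), let $P_i(x)=\sum_jK_{ij}p_j$ with arbitrary $K_{ij}\ge0$, and let $d_j=\sum_iK_{ij}/P_i$. Let $\Sigma(x)$ be any symmetric positive definite matrix that is continuous on $\{x\in C:\phi(x)\ge\phi(x^{(0)})\}$. Then the hybrid iterates with the line search (7) converge geometrically to a maximizer, which need not be unique. The rate may depend on the data, the weights, and the start.

## 5. COMPARISON OF ALGORITHMS

We now show that no choice of step lengths in $[0,1]$ improves the orders in Theorem 4.1.

**Theorem 5.1.** Use the diagonal weights of Section 3.2. In each of the following cases there is a sample such that, for every $m$, some start with $0<G_0<\infty$ gives the stated inequality for all choices of step lengths in $[0,1]$.

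(a) *Hybrid algorithm, interval censoring.* For integers $\ell,q\ge2$, with $n=2\ell q+1$, $\nu=2\ell-1$, and $n\nu>60$,
$$G_m\ge\tfrac12\{1-60/(n\nu)\}^{4m}G_0.$$

(b) *Hybrid algorithm, double censoring.* For $n=4\ell+2$ with an integer $\ell\ge3$,
$$G_m\ge\tfrac12(1-10/n)^{4m}G_0.$$

(c) *ICM steps alone, double censoring.* For $n\ge3$,
$$G_m\ge\tfrac12\cos^{2m}(\pi/n)\,G_0.$$

For the sample in (b), a bound $G_m\le B\rho^mG_0$ valid for all starts must have $\rho\ge(1-10/n)^4$, even if $B$ depends on the sample. In (c) it must have $\rho\ge1-\pi^2/n^2$. Part (a) with $q=2$ shows that the order $n^2$ returns for the hybrid algorithm under general interval censoring.

*Example 5.1: EM Steps Alone.* The EM algorithm is known to be slow at degenerate maximizers. Take the doubly censored observations $\{1\},\{3\},\{1,2\},\{2,3\}$ and masses $((1-u)/2,\,u,\,(1-u)/2)$ with $0<u<1$. The gap is $-2\log(1-u^2)$, and an EM step replaces $u$ by $u/(1+u)$. Hence $G_m\sim2/m^2$, and convergence is not geometric.

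## 6. DISCUSSION

For interval observations and diagonal Hessian weights, the hybrid algorithm needs in the worst case order $n\nu$ iterations per digit of accuracy, and order $n$ under double censoring. The proof of Lemma 4.2 shows how the two steps cooperate. The EM step corrects the masses of exactly observed cells and drains cells with strongly negative scores. The remaining error involves only coordinates whose ICM weights can be controlled by the censored observations.

These are worst-case statements, and the constants are not optimized. The samples in Theorem 5.1(a) and (b) contain ties, and random samples can be much easier: Wellner and Zhan report 129 iterations for one with $n=5{,}000$. We do not claim that the term $\log n$ in the iteration counts is needed, or that the hybrid algorithm is the fastest way to compute the NPMLE. Rule (8) removes the line search but retains damping, so the upper bounds do not cover the rule $\lambda\equiv1$.

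## APPENDIX: PROOFS

From $t-\log(1+t)=\int_0^tu(1+u)^{-1}du$ we have, for $t>-1$,
$$\frac{t^2}{2\max(1,1+t)}\le t-\log(1+t)\le\frac{t^2}{2\min(1,1+t)}.\tag{A.1}$$
With $e=\hat x-x$, the left inequality gives
$$G(x)\le\langle\nabla\phi(x),e\rangle-\frac12\sum_i\frac{(\partial_ie)^2}{P_i\max(P_i,\hat P_i)}.\tag{A.2}$$
Define $\Phi_x(w)=\sum_i(w_{a_i}^2+w_{b_i}^2)/P_i(x)$. Under (9), $\|w\|_x^2\le n\Phi_x(w)$.

We also use the path decomposition of a flow (Ford and Fulkerson 1962). Suppose that arcs on the nodes $0,\dots,s+1$ all point to the right and carry nonnegative flows, and that inflow equals outflow at $1,\dots,s$. Then there are paths $\pi$ from $0$ to $s+1$, with weights $\omega_\pi>0$, such that the flow on each arc is the total weight of the paths that use it. The arcs of a path partition the cells into blocks.

### Proof of Lemma 2.1

For $j\in I_i$ we have $d_j\ge1/P_i$, which gives the first claim. Jensen's inequality gives
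$$\log\frac{P_i(M(x))}{P_i(x)}\ge\sum_{j\in I_i}\frac{p_j}{P_i}\log\frac{d_j}n.$$
Sum over $i$ and use $\sum_jp_jd_j=n$ to obtain (3). ∎

### Proof of Lemma 3.1

We may assume $\phi(x)>-\infty$. Optimality gives $\hat d_j\le n$, with equality if $\hat p_j>0$. Put flow $1/\hat P_i$ on an arc $a_i\to b_i$ for each $i$, and flow $n-\hat d_j$ on an arc $j-1\to j$ for each $j$. The total flow across each cell is $n$, so the path decomposition applies.

Let $\mathrm{KL}_\pi$ be the Kullback–Leibler divergence of $\hat x$ from $x$ on the blocks of $\pi$. An arc of the second kind with positive flow has $\hat p_j=0$. Hence $\mathrm{KL}_\pi=\sum_{i\in\pi}\hat P_i\log(\hat P_i/P_i)$, and so $\sum_\pi\omega_\pi\mathrm{KL}_\pi=G(x)$.

Each $\mathrm{KL}_\pi$ is nonnegative. If $\pi$ passes through node $k$, Pinsker's inequality gives $\mathrm{KL}_\pi\ge2(x_k-\hat x_k)^2$. Since $k$ is an endpoint of some observation $i$, these paths have total weight at least $1/\hat P_i\ge1$. ∎

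### Proof of Lemma 3.2

We have $\sum_it_i=\gamma$ by (2), and $\tau\le\sqrt{2\gamma}$ by (5). If $\lambda\tau<1$, then (A.1) gives
$$\phi(x+\lambda v)-\phi(x)\ge\lambda\gamma-\frac{\lambda^2\sum_it_i^2}{2(1-\lambda\tau)}.\tag{A.3}$$

Let $\lambda_*=\min\{\varepsilon/2,(8\gamma)^{-1/2}\}$. If $0<\lambda<\lambda_*$, the right side is at least $\lambda\gamma-2\lambda^2\gamma>(1-\varepsilon)\lambda\gamma$. Thus (7) forces $\lambda\ge\lambda_*$, and the gain is at least $\varepsilon\lambda_*\gamma\ge(\varepsilon^2/2)\min(1,\gamma)$. A full step accepted by the first test gains more than $(1-\varepsilon)\gamma$, which also suffices.

Rule (8) ensures $\lambda\tau<1$ and $\lambda\sum_it_i^2\le\gamma(1-\lambda\tau)$. It also gives $\lambda\ge1/(2+\sqrt{2\gamma})$. By (A.3) the gain is at least
$$\lambda\gamma/2\ge\gamma/(4+2\sqrt{2\gamma})\ge\min(1,\gamma)/7.\qquad∎$$

### Proof of Lemma 4.1

Let $e=\hat x-x$ and $R=\Sigma(x)v$. The Kuhn–Tucker conditions for $A(x)$ provide $\mu_1,\dots,\mu_{s+1}\ge0$ with $\mu_jp_j(A(x))=0$ and
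$$R_k=(d_k+\mu_k)-(d_{k+1}+\mu_{k+1}),\qquad1\le k\le s.\tag{A.4}$$
Hence every direction $w$ satisfies
$$\langle\nabla\phi(x),w\rangle=\langle R,w\rangle-\sum_j\mu_j(w_j-w_{j-1}).$$
The choice $w=v$ gives $\sum_j\mu_jp_j=\gamma-\|v\|_x^2\le\gamma$. Set
$$T=\sum_k|R_ke_k|,\qquad U=\sum_j\mu_j\hat p_j,\qquad\Omega=\sum_i\frac{(\partial_ie)^2}{P_i\max(P_i,\hat P_i)}.$$
The choice $w=e$, combined with (A.2), gives
$$G(x)+U+\Omega/2\le T+\gamma.\tag{A.5}$$
By the Cauchy–Schwarz inequality, (5), and (9),
$$T^2\le\|v\|_x^2\|e\|_x^2\le n\gamma\,\Phi_x(e).\tag{A.6}$$

To bound $\Phi_x(e)$, form a network with three kinds of arcs:

1. an observation arc $a_i\to b_i$ with flow $1/P_i$, for each $i$;
2. a cell arc $j-1\to j$ with flow $\mu_j$, for each $j$;
3. a correction arc with flow $|R_k|$, running $k\to s+1$ if $R_k>0$ and $0\to k$ if $R_k<0$.

By (A.4), the first two kinds produce net inflow $R_k$ at node $k$. The third kind restores balance, so the path decomposition applies. Each path has at most $\nu$ observation arcs and at most two correction arcs.

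Since $e$ vanishes at both ends of a path $\pi$, its absolute value at any node of $\pi$ is at most half its total variation along $\pi$. Write this variation as $V_1+V_2+V_3$, according to the kind of arc. The blocks of $\pi$ are disjoint, so $\sum_{i\in\pi}\max(P_i,\hat P_i)\le2$. Also $|e_k|\le1$. Therefore
$$V_1^2\le2\sum_{i\in\pi}\frac{(\partial_ie)^2}{\max(P_i,\hat P_i)},\qquad V_2^2\le2\sum_{j\in\pi}(p_j+\hat p_j),\qquad V_3^2\le2\sum_{k\in\pi}|e_k|,$$
where the sums run over the observation, cell, and correction arcs of $\pi$, respectively. Moreover,
$$\sum_{i\in\pi}(e_{a_i}^2+e_{b_i}^2)\le2\nu\cdot\tfrac34(V_1^2+V_2^2+V_3^2).$$
Multiply by $\omega_\pi$ and sum over the paths. Using (A.5) and $G(x)\ge0$, we get
$$\Phi_x(e)\le3\nu(\Omega+\gamma+U+T)\le9\nu(T+\gamma).$$
Now (A.6) gives $T^2\le9n\nu\gamma(T+\gamma)$, whence $T\le(9n\nu+1)\gamma$. By (A.5), $G(x)\le(9n\nu+2)\gamma\le11n\nu\gamma$. ∎

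### Proof of Lemma 4.2

In this proof $v$, $\gamma$, and $t_i$ refer to $x$, whereas $p_j$ and $d_j$ refer to $y$. Put $r_j=d_j-n$ and $e=\hat x-y$. By (5), $|t_i|\le1/2$, so
$$\tfrac12P_i(x)\le P_i(y)\le\tfrac32P_i(x).$$
Call cell $j$ *exact* if $I_i=\{j\}$ for some $i$. An exact cell has $p_j\ge1/(2n)$.

*Step 1: What the ICM step controls.* Let $w$ be a direction with $y+w/(4n)\in C$. Taking $z=y+w/(4n)$ in (4) gives
$$\langle\nabla\phi(x)-\Sigma(x)v,w\rangle\le4n(1-\lambda)(\gamma-\|v\|_x^2)\le4n\gamma.$$
Hence $\langle\nabla\phi(x),w\rangle\le4n\gamma+\sqrt\gamma\,\|w\|_x$.

Next, $|1/P_i(y)-1/P_i(x)|\le2|t_i|/P_i(x)$. By (2), (5), and the Cauchy–Schwarz inequality, $\langle\nabla\phi(y)-\nabla\phi(x),w\rangle\le4\sqrt\gamma\,\|w\|_x$. Since $\|w\|_x^2\le\frac32n\Phi_y(w)$, we conclude that
$$\langle\nabla\phi(y),w\rangle\le4n\gamma+\sqrt{38\,n\gamma\,\Phi_y(w)}.\tag{A.7}$$

*Step 2: What the EM step controls.* If an exact cell had $d_j>2n$, then (3) would give $E\ge\chi(2)/2>1/8$. So all exact cells have $d_j\le2n$. Because $\chi\ge0$, and $\chi(u)\ge(u-1)^2/4$ on $[0,2]$, (3) yields
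$$V:=\sum_{j:\ j\text{ exact or }r_j<0}p_jr_j^2\le4nE.\tag{A.8}$$

*Step 3: Splitting the error.* Let $f_j$ be the sum of $1/P_i(y)$ over the observations with $I_i=\{j\}$. For an exact cell, $f_j\ge1/p_j\ge1$. For $1\le k\le s$, let $\psi_k$ be the sum of $1/P_i(y)$ over the nonsingleton observations that have $k$ as an endpoint. Set $\psi_0=\psi_{s+1}=f_0=f_{s+2}=0$.

Every nonsingleton observation has an endpoint at $0$ or $s+1$. Consequently,
$$Q:=\sum_i\frac{(\partial_ie)^2}{P_i(y)}=\sum_jf_j(e_j-e_{j-1})^2+\sum_k\psi_ke_k^2,$$
$$\Phi_y(w)=\sum_jf_j(w_{j-1}^2+w_j^2)+\sum_k\psi_kw_k^2.$$
The definitions also give
$$|(r_{k+1}-f_{k+1})-(r_k-f_k)|\le\psi_k,\qquad 1\le k\le s.\tag{A.9}$$

Cut the sequence of nodes $0,\dots,s+1$ between $j-1$ and $j$ for each exact cell $j$, and call the pieces *stretches*. In a stretch $\{k_0,\dots,k_1\}$, the cells $k_0+1,\dots,k_1$ are not exact. Define $\alpha$ and $\beta$ for this stretch as follows.

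- If $k_0=0$, let $\alpha=0$. Otherwise, let $\alpha$ be the least $k$ in the stretch with $|r_{k_0}|+\psi_{k_0}+\cdots+\psi_k\ge f_{k_0}/2$, or $+\infty$ if there is none.
- If $k_1=s+1$, let $\beta=s+1$. Otherwise, let $\beta$ be the greatest $k$ in the stretch with $|r_{k_1+1}|+\psi_k+\cdots+\psi_{k_1}\ge f_{k_1+1}/2$, or $-\infty$ if there is none.

Summing (A.9) from either end shows that, for $k_0<j\le k_1$,
$$r_j<-f_{k_0}/2\ \text{ if }j\le\alpha,\qquad r_j<-f_{k_1+1}/2\ \text{ if }j>\beta.\tag{A.10}$$
Let $Z$ be the set of cells, over all stretches, to which at least one case of (A.10) applies. These cells have $r_j<-1/2$, so $\sum_{j\in Z}|r_j|p_j\le2\sum_{j\in Z}p_jr_j^2$. Put
$$U=\sum_{j\in Z}|r_j|\hat p_j,\qquad S=Q+U+V.$$

On a stretch with $\alpha>\beta$, set $w_k=0$; all cells of such a stretch belong to $Z$. On a stretch with $\alpha\le\beta$, set
$$w_k=\begin{cases}e_\alpha,&k<\alpha,\\ e_k,&\alpha\le k\le\beta,\\ e_\beta,&k>\beta.\end{cases}$$
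Then $w_0=w_{s+1}=0$. The increment $w_j-w_{j-1}$ is $0$ on $Z$ and is $\hat p_j-p_j$ on the other nonexact cells. On exact cells it is at least $-2$, while $p_j\ge1/(2n)$. Thus $y+w/(4n)\in C$, and (A.7) applies.

*Step 4: The bound $\Phi_y(w)\le25S$.* Only stretches with $\alpha\le\beta$ contribute. In such a stretch, the $\psi_k$ with $k<\alpha$ sum to at most $f_{k_0}/2$, and those with $k>\beta$ sum to at most $f_{k_1+1}/2$. Its contribution to $\Phi_y(w)$ is therefore at most
$$\sum_{k=k_0}^{k_1}\psi_ke_k^2+\tfrac32\big(f_{k_0}e_\alpha^2+f_{k_1+1}e_\beta^2\big).\tag{A.11}$$

Suppose that $k_0\ge1$, and write $f=f_{k_0}$ and $r=r_{k_0}$. Let $e_*$ be an element of smallest absolute value among $e_{k_0},\dots,e_\alpha$. The definition of $\alpha$ gives
$$\tfrac12fe_*^2\le|r|e_*^2+\sum_{k=k_0}^\alpha\psi_ke_k^2.$$
Since $|e_*|\le1$, we have $|r|e_*^2\le fe_*^2/4+r^2/f$. Also $1/f\le p_{k_0}$. Hence
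$$fe_*^2\le4p_{k_0}r^2+4\sum_{k=k_0}^\alpha\psi_ke_k^2.$$
The number $e_\alpha-e_*$ is the difference of the probabilities that $\hat x$ and $y$ give to a subset of the cells $k_0+1,\dots,\alpha$. It lies in $[-1,1]$, so its square is at most $\sum_{k_0<j\le\alpha}(p_j+\hat p_j)$. By (A.10), $f\le2|r_j|$ on these cells. Using $e_\alpha^2\le2e_*^2+2(e_\alpha-e_*)^2$, we obtain
$$fe_\alpha^2\le8p_{k_0}r^2+8\sum_{k=k_0}^\alpha\psi_ke_k^2+4\sum_{k_0<j\le\alpha}|r_j|(p_j+\hat p_j).$$

The mirror image of this bound holds for $f_{k_1+1}e_\beta^2$. When the bounds are summed over the stretches, each exact cell and each node is counted at most twice, and each cell of $Z$ at most once. The total is at most $16V+16Q+4U\le16S$. By (A.11), $\Phi_y(w)\le Q+24S\le25S$.

*Step 5: Conclusion.* Apply the last expression in (2) to $e-w$. Nonexact cells outside $Z$ contribute nothing. The cells of $Z$ contribute
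$$\sum_{j\in Z}r_j(\hat p_j-p_j)\le-U+2V.$$
By the Cauchy–Schwarz and triangle inequalities, the exact cells contribute at most
$$\Big(\sum_{j\text{ exact}}r_j^2/f_j\Big)^{1/2}\Big(\sqrt Q+\sqrt{2\Phi_y(w)}\Big)\le9\sqrt{VS}.$$
By (A.7) and Step 4, $\langle\nabla\phi(y),w\rangle\le4n\gamma+31\sqrt{n\gamma S}$.

Probabilities are at most 1, so (A.2) gives $G(y)\le\langle\nabla\phi(y),e\rangle-Q/2$. Since $U+Q/2\ge(S-V)/2$, it follows that
$$\begin{aligned}G(y)&\le4n\gamma+\tfrac52V+\big(31\sqrt{n\gamma}+9\sqrt V\big)\sqrt S-S/2\\&\le4n\gamma+\tfrac52V+\tfrac12\big(31\sqrt{n\gamma}+9\sqrt V\big)^2\\&\le965n\gamma+84V.\end{aligned}$$
Concavity gives $G(x)\le G(y)+\gamma$, and (A.8) completes the proof. ∎

### Proof of Theorem 4.1

Fix $m\ge1$, so that (9) holds at $x^{(m)}$. Let $\gamma=\gamma(x^{(m)})$, and let $E\ge0$ be the gain of the EM step in this iteration. By (6),
$$G_m-G_{m+1}\ge\eta\min(1,\gamma)+E.$$
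Lemma 4.1 now gives (10) with $\kappa=11\nu$.

Suppose that the sample is doubly censored. If $\gamma>1/8$ or $E>1/8$, the gain is at least $\eta/8$. Otherwise it is at least $\eta(\gamma+E)\ge\eta G_m/(1000n)$, by Lemma 4.2. This gives (10) with $\kappa=1000$.

For (11), put $u_m=G_m/n$. By (9), $u_1\le\log n$. By (10),
$$u_{m+1}\le u_m-\frac{\eta}{\kappa n}(1-e^{-u_m}).$$
The function $L(u)=\log(e^u-1)$ is concave, with derivative $1/(1-e^{-u})$. So $L(u_{m+1})\le L(u_m)-\eta/(\kappa n)$ as long as the gaps are positive. Hence
$$u_m\le e^{u_m}-1\le n\exp\{-\eta(m-1)/(\kappa n)\}.$$
Lemma 3.1 supplies the other inequality in (11). ∎

### Proof of Proposition 4.1

Let $c$ and $B$ denote positive constants that may change from line to line. On the compact level set of $x^{(0)}$, the $P_i$ are bounded above and away from zero, $\gamma$ is bounded, and the norms defined by $\Sigma(x)$ are uniformly equivalent to the Euclidean norm. Inequality (4) still gives $\|v\|_x^2\le\gamma$, so $\sum_it_i^2\le B\gamma$. As in Lemma 3.2, (A.3) and (7) force $\lambda\ge c$, and the ICM step gains at least $c\gamma$.

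Fix a maximizer $\hat x$, and write $P=(P_1,\dots,P_n)$. First-order optimality and strong concavity of the logarithm on bounded intervals give $G(x)\ge c|P(x)-P(\hat x)|^2$. So the maximizers form the polytope $\{x\in C:P(x)=P(\hat x)\}$.

Hoffman's (1952) theorem states that the distance to the solution set of a consistent system of linear equalities and inequalities is at most a constant times the largest violation. Thus the maximizer $z$ nearest to $x$ satisfies $|z-x|^2\le BG(x)$. Concavity and (4) give
$$G(x)\le\langle\nabla\phi(x),z-x\rangle\le\gamma+\langle\Sigma(x)v,z-x\rangle\le\gamma+B\sqrt{\gamma G(x)},$$
so $G(x)\le B\gamma$.

Inequality (3) holds with the same proof, using Jensen weights $K_{ij}p_j/P_i$. Therefore $G_m$ decreases geometrically. The ICM step has squared length at most $B\gamma\le BG_m$. So does the EM step, by Pinsker's inequality, because the right side of (3) is $n$ times the Kullback–Leibler divergence of the new masses from the old. The lengths of the steps are thus bounded by a decreasing geometric sequence, and the iterates converge geometrically to a maximizer. ∎

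### Proof of Theorem 5.1

*Step 1: Samples made of two chains.* Given integers $0=c_0<c_1<\cdots<c_K=N$, a *chain of size $N$* consists of $c_i-c_{i-1}$ copies of the interval $(c_{i-1}/N,\,c_i/N]$, for each $i$. Take two chains, of sizes $N_1$ and $N_2$, with no common interior endpoint. Then $n=N_1+N_2$. Let their interior endpoints $\xi_1<\cdots<\xi_s$ define the cells.

The log-likelihood is a sum of two multinomial log-likelihoods in disjoint sets of coordinates. Hence $\hat x_k=\xi_k$, this point is interior to $C$, and $\nabla\phi(\hat x)=0$. The matrix $H=-\nabla^2\phi(\hat x)$ is positive definite and block diagonal, with one block for each chain.

Regard a direction $w$ as a function on the points $0,\xi_1,\dots,\xi_s,1$. Let $(Jw)_k$ be its linear interpolant at $\xi_k$ from the two neighboring endpoints in the chain of $\xi_k$. Let $(\tilde Jw)_k$ be the interpolant from the two enclosing endpoints in the other chain. Both matrices have nonnegative entries.

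Near $\hat x$ the constraints are inactive, so $A(x)=x+\Sigma(x)^{-1}\nabla\phi(x)$. The copies of an interval of length $P$ in a chain of size $N$ have total Hessian weight $N/P$. It follows that $A'(\hat x)=I-\Sigma(\hat x)^{-1}H=J$.

The EM mapping can be written as
$$M(x)_k=\frac1n\Big[\#\{i:b_i\le k\}+\sum_{i:\,a_i<k<b_i}\frac{x_k-x_{a_i}}{P_i(x)}\Big].$$
For $\xi_k$ in chain 1, the last sum runs over the copies of a single interval of chain 2. Differentiation gives $(M'(\hat x)w)_k=(N_2/n)(w-\tilde Jw)_k$. For chain 2, replace $N_2$ by $N_1$.

Let $\Gamma$ be the diagonal matrix with entries $+1$ on chain 1 and $-1$ on chain 2. It commutes with $J$ and $H$, and $\Gamma\tilde J\Gamma=-\tilde J$. Hence $\tilde M=\Gamma M'(\hat x)\Gamma$ has nonnegative entries.

*Step 2: A slow direction.* Let $g$ be concave on $[0,1]$, zero at both ends, and positive between them. Suppose that, for some $0<\theta\le1$,
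$$(Jg)_k\ge\theta g(\xi_k)\quad\text{and}\quad(\tilde Jg)_k\ge\theta g(\xi_k)\quad\text{for all }k.\tag{A.12}$$
Set $h_k=N_2g(\xi_k)$ on chain 1 and $h_k=N_1g(\xi_k)$ on chain 2. Then, coordinatewise, $Jh\ge\theta h$ and $\tilde Mh\ge\theta h$. Concavity of $g$ gives $Hh=\Sigma(\hat x)(h-Jh)\ge0$.

Fix $m$ and start at $\hat x+\zeta\Gamma h$. As $\zeta\downarrow0$, uniformly in the step lengths,
$$x^{(m)}-\hat x=\zeta\Gamma\Pi h+O(\zeta^2),$$
where $\Pi$ is a product of $m$ matrices of the form $\tilde M\{(1-\lambda)I+\lambda J\}$. All factors are nonnegative, so $\Pi h\ge\theta^{2m}h$. Writing $\|w\|_H^2=w^THw$, we get
$$\|\Pi h\|_H\,\|h\|_H\ge\langle\Pi h,Hh\rangle\ge\theta^{2m}\|h\|_H^2.$$
Since $G(\hat x+w)=\frac12\|w\|_H^2+O(|w|^3)$, all sufficiently small $\zeta>0$ give $G_m\ge\frac12\theta^{4m}G_0$. It remains to choose the chains and verify (A.12).

*Part (a).* Let $N_1=N=\ell q$ and $N_2=N+1$. In both chains use the interior integers $iq$ and $iq+1$, for $1\le i<\ell$. Since $c/(N+1)<c/N<(c+1)/(N+1)$ for $0<c<N$, the endpoints of the two chains alternate. The $4\ell-2$ distinct observations are therefore $\{1\},\{1,2\},\dots,\{s,s+1\},\{s+1\}$, and $\nu=2\ell-1$.

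In each interpolation in (A.12), one of the two points used is within $1/N$ of $\xi_k$ and the other is within $1/\ell$. Also, every $\xi_k$ is at least $1/(2\ell)$ from both $0$ and $1$.

Take $g(\xi)=\sin\pi\xi$. Concavity shows that $g\le3g(\xi_k)$ at points of $[0,1]$ within $1/\ell$ of $\xi_k$. The error of linear interpolation is then at most
$$\frac12\cdot\frac1{\ell N}\cdot3\pi^2g(\xi_k)\le\frac{60}{n\nu}\,g(\xi_k),$$
because $n\nu=(2N+1)(2\ell-1)\le4\ell N$. So (A.12) holds with $\theta=1-60/(n\nu)$.

*Part (b).* Let $N_1=N_2=2\ell+1$. Use the interior integers $1,\dots,\ell$ in chain 1 and $\ell+1,\dots,2\ell$ in chain 2. Every observation is a single cell or reaches $0$ or $1$, so the sample is doubly censored.

Take $g(\xi)=\min(\xi,1-\xi)$. The ratio $(\tilde Jg)_k/g(\xi_k)$ is $\ell/(\ell+1)$ for all $k$. The ratio $(Jg)_k/g(\xi_k)$ is $1$, except at $k=\ell$ and $k=\ell+1$, where it is $(\ell^2-1)/(\ell^2+2\ell)$. All these ratios are at least $1-2/\ell\ge1-10/n$.

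*Part (c).* Take $n$ distinct exact observations. They form a single chain with $\xi_k=k/n$, and $h_k=\sin(\pi k/n)$ satisfies $Jh=\cos(\pi/n)h$. Each linearized ICM step multiplies $h$ by $1-\lambda+\lambda\cos(\pi/n)\ge\cos(\pi/n)$. Start at $\hat x+\zeta h$ and take $\zeta$ small, as in Step 2. ∎
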